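# SHARP APPROXIMATION BOUNDS FOR TWO-STAGE SECOND-ORDER LEAST SQUARES ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** In linear regression, the second-order least squares (SLS) estimator is the global minimizer of a non-convex quartic. The alternate updating (AU) method of Wang, Kong and Wang guarantees stationarity. We study how much more can be guaranteed in the worst case, when the optimal weights are estimated from the ordinary least squares (OLS) fit and the data are centered or the model has an intercept. First, the AU method started at the OLS estimator has worst-case approximation ratio exactly $2$. Second, assuming $\mathrm P\ne\mathrm{NP}$, we find the exact polynomial-time approximation threshold for centered data as a function of the residual skewness $a$ and kurtosis $\kappa$. If $\kappa-1-a^2\ge 2/5$, then in both settings the threshold is $5/3$ precisely when the estimated efficiency of SLS relative to OLS is at most $5$. Without restrictions on the moments the threshold is $2$, which the OLS estimator already attains.

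**Key words:** *second-order least squares estimation, approximation threshold, semidefinite relaxation, NP-hardness*

**Mathematics Subject Classification:** *90C26, 90C22, 68Q17, 62J05*

## 1 Introduction

When regression errors are skewed, the squared response carries information that ordinary least squares (OLS) does not use. The second-order least squares (SLS) estimation of Wang and Leblanc [10] recovers it by fitting the first two conditional moments together. With optimal weights it is semiparametrically efficient [7]. For errors with skewness $a$ and kurtosis $\kappa$, put

$$d=\kappa-1-a^2,\qquad \eta=1+\frac{a^2}{d}. \tag{1.1}$$

For centered predictors, the asymptotic covariance of the OLS estimator is $\eta$ times that of the SLS estimator [10].

The price of this gain is a non-convex optimization problem. Wang, Kong and Wang [11] designed an alternate updating (AU) method, which they start at the OLS estimator. They proved that its accumulation points are first-order stationary. More recently, Kil, Martsynyuk and Wang [6] gave a reweighted quasi-Newton method and studied its stability by simulation. The estimator, however, is defined as a global minimizer. To our knowledge, neither an approximation guarantee nor a complexity lower bound was known for it. General systems of quadratic equations are NP-hard (see [3]), but this does not settle the question, because the equations and the weights of SLS are tied to the same data.

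The closest results concern maximizing a quadratic form over the $\ell_4$ ball. Kindler, Naor and Schechtman [8] showed that its approximation threshold is $3$, the fourth Gaussian moment, under the Unique Games Conjecture. Guruswami, Raghavendra, Saket and Wu [5] proved the corresponding NP-hardness, and their method was developed further in [2], [1]. We use their encoding of Smooth Label Cover by a subspace, and their constant is the source of the value $5/3=2-1/3$ below. Rounding a semidefinite solution with random signs is also classical [9]. The new ingredients are skewed two-point predictors adapted to the SLS weights, and a rounding inequality that matches them exactly.

This paper determines how far the guarantee of [11] can be improved. The weights are estimated from the OLS fit, and $a,\kappa$ now denote the skewness and kurtosis of the OLS residuals. The data are centered or the model has an intercept. The ratio of a point is its objective value divided by the minimum.

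First, the worst-case ratio of the AU method is exactly $2$, whatever the values of $a$ and $\kappa$. Local minimality helps little: for $a=0$ and $d\ge2/5$, the worst ratio of a local minimizer is exactly $17/9$.

Second, if $\mathrm P\neq\mathrm{NP}$, the polynomial-time approximation threshold for centered data is

$$R(\eta,d)=\sup_{r>0,\ m>0}\ \frac{1}{1+(1-r)^2+m}\left(2-\frac{(2r-\eta m)_+^2}{12r^2+8m^2/d}\right). \tag{1.2}$$

Third, for $d\ge 2/5$ the threshold equals $5/3$ if and only if $\eta\le5$, and this also holds with an intercept. For centered data the threshold tends to $2$ as $\eta\to\infty$. Thus the guaranteed improvement over the OLS starting point disappears as the statistical gain of SLS becomes large. These are worst-case results, and in the hardness statements the dimension is part of the input.

Section 2 reduces the problem to a normal form. Section 3 treats stationary points and local minimizers. Section 4 gives the algorithm and Section 5 the matching lower bound. Examples and conclusions follow in Sections 6 and 7.

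## 2 The Two-Stage SLS Estimation and Reduced Model

For $f,g\in\mathbb R^n$, products and powers are taken coordinatewise, and

$$Ef=\frac1n\sum_i f_i,\quad \langle f,g\rangle=E(fg),\quad \|f\|^2=Ef^2,\quad \operatorname{Var}f=\|f-Ef\|^2.$$

Thus vectors are random variables on the set of rows. The usual Euclidean and maximum norms are written $|\cdot|_2$ and $|\cdot|_\infty$.

Let $X=[\mathbf x_1,\dots,\mathbf x_n]^T\in\mathbb R^{n\times p}$ have full column rank, and let $\mathbf y\in\mathbb R^n$. Put $\hat\varepsilon=\mathbf y-X\beta_{\rm OLS}$, $\tau^2=E\hat\varepsilon^2$, $\mu_k=E\hat\varepsilon^k$, $a=\mu_3/\tau^3$ and $\kappa=\mu_4/\tau^4$. Define $d$ and $\eta$ by (1.1). We assume the following throughout.

**Assumption 1.** $E\hat\varepsilon=0$.

**Assumption 2.** $\tau>0$ and $d>0$.

Assumption 1 holds if the data are *centered*, meaning that $\mathbf y$ and the columns of $X$ have mean zero. It also holds for data *with intercept*, meaning that $X$ has a column of ones. Assumption 2 is needed to define the weights.

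Write $\hat y_i=\mathbf x_i^T\beta_{\rm OLS}$. Inserting the OLS estimates in the optimal weights of [10] (see [11, Lemma 5.1]) gives

$$W_i=\frac1{\tau^6d}\begin{pmatrix}\mu_4+4\mu_3\hat y_i+4\tau^2\hat y_i^2-\tau^4&-\mu_3-2\tau^2\hat y_i\\-\mu_3-2\tau^2\hat y_i&\tau^2\end{pmatrix}.$$

The two-stage SLS problem is

$$\min_{\beta\in\mathbb R^p,\ \sigma^2\ge0}Q_n(\beta,\sigma^2)=\sum_{i=1}^n\rho_i^TW_i\rho_i,\qquad \rho_i=\big(y_i-\mathbf x_i^T\beta,\ y_i^2-(\mathbf x_i^T\beta)^2-\sigma^2\big)^T. \tag{2.1}$$

We call $(\beta_{\rm OLS},\tau^2)$ the OLS point. Set

$$e=\hat\varepsilon/\tau,\qquad u=e^2-ae-1,\qquad t=X(\beta-\beta_{\rm OLS})/\tau,\qquad s=\sigma^2/\tau^2-1.$$

Then $t$ ranges over the column space of $X$, and $s\ge-1$. Since $e$ has moments $0,1,a,\kappa$, we have $Eu=0$ and $\|u\|^2=d$.

**Lemma 2.1.** *We have $Q_n/n=q(t,s)$, where*

$$q(t,s)=1+\|t\|^2+\frac1d\,\|u-t^2+at-s\|^2. \tag{2.2}$$

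*In particular, $q_*:=\min q$ satisfies $1\le q_*\le q(0,0)=2$.*

*Proof.* Completing the square gives

$$\rho_i^TW_i\rho_i=\frac{\rho_{i1}^2}{\tau^2}+\frac{(\rho_{i2}-2\hat y_i\rho_{i1}-a\tau\rho_{i1})^2}{\tau^4d}.$$

Here $\rho_{i1}=\tau(e_i-t_i)$ and $\rho_{i2}-2\hat y_i\rho_{i1}=\tau^2(e_i^2-t_i^2-1-s)$. Average over $i$ and use $\langle e,t\rangle=0$. The minimum exists because (2.2) is coercive. □

**Definition 2.2.** The *ratio* of a feasible point is $q/q_*$. The *threshold* of a class of rational data sets is the infimum of the constants $C$ for which some deterministic polynomial-time algorithm returns a point of ratio at most $C$ on every member of the class.

Call $(a,\kappa)$ *admissible* if $d>0$ and $a^2,\kappa$ are rational. Every rational data set gives such a pair. For our constructions, given an admissible pair, fix $\tau>0$ with $\tau^2$ and $a\tau$ rational, and put $\Lambda=\tau^{-1}\mathbb Q$. The next lemma provides residuals with exactly the prescribed moments.

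**Lemma 2.3.** *Let $(a,\kappa)$ be admissible. There is a sequence of pairs $(e,Z)$, each defined on a finite uniform probability space $J$, with the following properties. The variable $e$ takes values in $\Lambda$ and has moments $0,1,a,\kappa$. Moreover, with $u=e^2-ae-1$,*

$$Z\ge0,\qquad EZ\to0,\qquad \|u-Z\|\to0.$$

*Proof.* Let $\mathcal C$ be the convex hull of $\{(x,x^2,x^3,x^4):x\in\Lambda\}$. We claim that $M=(0,1,a,\kappa)$ is interior to $\mathcal C$. Otherwise, separation gives a nonzero nonnegative polynomial of degree at most four whose formal expectation under $M$ is zero. Such a polynomial is a sum of squares of polynomials of degree at most two. But the Hankel matrix of $(1,0,1,a,\kappa)$ has leading minors $1,1,d$, so it is positive definite. This proves the claim.

The mean-zero law on the roots of $x^2-ax-1$ has moments $(0,1,a,a^2+1)$. For large $H\in\Lambda$, approximate these moments within $1/H$ by a finitely supported law on $\Lambda$ with rational weights. Mix that law with an atom at $H$ of mass $d/H^4$, and call the result $\nu_H$. Its moment vector $M_H$ tends to $M$ as $H\to\infty$.

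Fix a rational $\theta\in(0,1)$. For large $H$, the point $(M-(1-\theta)M_H)/\theta$ lies in $\mathcal C$. It is therefore the moment vector of a finitely supported law $\nu'$ on $\Lambda$. The weights of $\nu'$ can be taken rational, because multiplying the $k$th moment equation by $\tau^k$ makes the linear system rational.

Let $e$ have law $(1-\theta)\nu_H+\theta\nu'$, whose moment vector is $M$. Let $Z=u$ on the added atom at $H$, and $Z=0$ elsewhere. As $H\to\infty$, we have $Z\ge0$, $EZ=O(H^{-2})$ and

$$\|u-Z\|^2=d-(1-\theta)dH^{-4}(H^2-aH-1)^2\to\theta d.$$

Now let $\theta\to0$ along a diagonal sequence. □

Our predictors are built from two-point variables. Given a function $T\ge0$ on $J$, let $\xi[T]$ be, conditionally on $j\in J$, the mean-zero variable supported on the roots of $x^2-ax-T(j)$. It is zero when $T(j)=0$. Thus

$$E(\xi\mid j)=0,\qquad E(\xi^2\mid j)=T(j),\qquad \xi^2-a\xi=T. \tag{2.3}$$

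To obtain finite rational data, replace the two roots by nearby points of $\Lambda$ when $T(j)>0$, keeping the conditional mean zero. The two probabilities are then rational, so they can be realized by repeating rows. We make this perturbation so small that its effect on the moments used below tends to zero along the sequence of Lemma 2.3. Limits may therefore be computed from (2.3).

## 3 Optimality

In this section we measure what stationarity and local minimality guarantee.

**Theorem 3.1.** *Start the AU method of [11] at the OLS point.*

*(i) Every iterate has ratio at most $2$.*

*(ii) For every admissible $(a,\kappa)$ and $\epsilon>0$, there is a centered data set with these moments and $p=1$ on which the method never moves and the ratio exceeds $2-\epsilon$. The same holds after an intercept is added.*

*Proof.* (i) The method does not increase $Q_n$ [11, Theorem 4.1], so Lemma 2.1 applies.

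(ii) Take $(e,Z)$ from Lemma 2.3, and let $\xi=\xi[Z]$, $\mathbf y=\tau e$ and $X=\tau\xi$. Both $\xi$ and the constant vector are orthogonal to $e$ and $u$. Hence $\beta_{\rm OLS}=0$, and the gradient of (2.2) vanishes at $(0,0)$, with or without an intercept.

The $\beta$-step of the AU method minimizes a strongly convex function whose gradient at the current point is $\nabla_\beta Q_n$. The $\sigma^2$-step minimizes $Q_n$, which is strictly convex in $\sigma^2$. So both steps return the current point, for every step size. On the other hand, $q(\xi,0)\to1$ by (2.3) and Lemma 2.3. □

The point in (ii) satisfies the proximal stationarity condition of [11, Definition 3.3]. One might hope to do much better by escaping saddle points. The next theorem limits what this can guarantee.

**Theorem 3.2.** *(i) For every admissible $(a,\kappa)$ and $\epsilon>0$, there is a centered data set with these moments and $p=2$ that has a strict local minimizer of ratio greater than $17/9-\epsilon$.*

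*(ii) If $a=0$ and $d\ge2/5$, every local minimizer of (2.1) has ratio at most $17/9$.*

*Proof.* (i) Fix $r\in(1/3,1)$ and put $m=2r(1-r)$. Let $\xi_1=\xi[rZ+m]$ and $\xi_2=\xi[Z]$ be conditionally independent given $j$. Take $\mathbf y=\tau e$ and $X=\tau[\xi_1,\xi_2]$, so that $t=\beta_1\xi_1+\beta_2\xi_2$. By (2.3),

$$t^2-at=(r\beta_1^2+\beta_2^2)Z+m\beta_1^2+a(\beta_1^2-\beta_1)\xi_1+a(\beta_2^2-\beta_2)\xi_2+2\beta_1\beta_2\xi_1\xi_2.$$

The variables $\xi_1,\xi_2,\xi_1\xi_2$ are orthogonal to each other and to all functions of $j$. Their squared norms tend to $m$, $0$ and $rd$. Hence the coefficients of $q$ converge to those of

$$1+m\beta_1^2+(1-r\beta_1^2-\beta_2^2)^2+4r\beta_1^2\beta_2^2+(\eta-1)m(\beta_1^2-\beta_1)^2+\frac{(s+m\beta_1^2)^2}{d}.$$

This polynomial equals $1$ at $(\beta_1,\beta_2,s)=(0,1,0)$. It has a critical point at $(1,0,-m)$ with value $2-r^2$. In the coordinates $(\beta_1,\beta_2,s+m\beta_1^2)$, the Hessian there is

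$$\operatorname{diag}\big(8r^2+2(\eta-1)m,\ 4(3r-1),\ 2/d\big)\succ0.$$

By the implicit function theorem, $q$ eventually has a strict local minimizer nearby, and its ratio tends to $2-r^2$. Take $r$ close to $1/3$.

(ii) Let $(t,s)$ be a local minimizer. Put $\phi=t^2+s$, $m=\|t\|^2$, $r=\|\phi\|/\sqrt d$ and $c=\langle u,\phi\rangle/d\le r$. Then

$$q(\sqrt\lambda\,t,\lambda s)=2-\lambda(2c-m)+\lambda^2r^2.$$

These points are feasible for $0\le\lambda\le1$, so $2r^2\le2c-m$. This gives $r\le1$ and $m\le2r(1-r)\le1/2$. Minimality in $s$ now forces $s=-m>-1$. Hence values of $\lambda$ slightly above $1$ are feasible too, and

$$E\phi=0,\qquad 2c-m=2r^2,\qquad q(t,s)=2-r^2.$$

The same relations hold at a global minimizer, whose quantities we mark with a star. The second-order condition at $(t,s)$ in the direction $(t_*,0)$ reads

$$\begin{aligned}0&\le m_*+\frac{4\|tt_*\|^2-2\langle u-\phi,t_*^2\rangle}{d}=m_*-2c_*+\frac{6\langle\phi,\phi_*\rangle+4mm_*}{d}\\&\le-2r_*^2+6rr_*+\frac{4r_*(1-r_*)}{d}.\end{aligned}$$

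Put $h=1-r_*\in[0,1]$. Since $d\ge2/5$, we obtain $r_*\le3r+5h$, which is also true when $r_*=0$. Thus $9r^2\ge6r-1\ge1-12h$. Therefore $q(t,s)\le(17+12h)/9$, while $q_*=1+2h-h^2\ge1+h$. □

## 4 Relaxation and Rounding Method

We first record some properties of the function (1.2). For $w\in\{2,6\}$, define

$$Y(c,v,m)=2-2c+v+m,\qquad N^w_\lambda(c,v,m)=2-\lambda(2c-\eta m)+\lambda^2\Big(3v+\frac{wm^2}{d}\Big),$$

and let $N=\inf_{\lambda\ge0}N^2_\lambda$. Below, $Y$ will be the value of a relaxation and $N_\lambda^w$ will bound the value after rounding. Minimizing the quadratic in $\lambda$ shows that

$$R(\eta,d)=\sup_{r,m>0}\frac{N(r,r^2,m)}{Y(r,r^2,m)}.$$

**Lemma 4.1.** *Let $\eta\ge1$, $d>0$ and $R=R(\eta,d)$.*

*(i) We have $5/3\le R<2$, and $R>5/3$ if $\eta>5$. Moreover,*

$$R\ge\max\Big\{\frac{2\eta}{\eta+2},\ \frac{2-d^{1/3}/2}{1+d^{1/3}}\Big\}. \tag{4.1}$$

*(ii) If $v,m\ge0$ and $c\le\sqrt v$, then $\min_{0\le\lambda\le1}N^2_\lambda\le RY$.*

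*(iii) If in addition $\eta\le5$ and $d\ge w/15$, then $\min_{0\le\lambda\le1}N^w_\lambda\le\frac53Y$.*

*Proof.* (i) As $m\downarrow0$,

$$\frac{N(1,1,m)}{Y(1,1,m)}=\frac53+\frac{\eta-5}{3}\,m+O(m^2). \tag{4.2}$$

This gives both comparisons with $5/3$. For (4.1), take $r=1$ and $m=2/\eta$ or $m=d^{1/3}$. The quotient in (1.2) is below $5/3$ when $Y>6/5$, and it extends continuously to the compact set $\{m\ge0,\ Y\le6/5\}$. It could equal $2$ only where $Y=1$, that is, at $(r,m)=(1,0)$. Its value there is $5/3$, so $R<2$.

(ii) Put $r=\sqrt v$. Lowering the first argument from $r$ to $c$ adds $2\lambda(r-c)$ to $N^w_\lambda$ and $2(r-c)$ to $Y$. So in (ii) and (iii) we may assume $c=r$. By continuity we may also assume $r,m>0$.

If $N^2_\lambda$ attains its minimum over $[0,\infty)$ in $[0,1]$, the claim follows from the definition of $R$. Otherwise $2r-\eta m>6r^2+4m^2/d$, and then

$$N^2_1-Y=2r^2+(\eta-1)m+2m^2/d\le2r-4r^2\le1/4.$$

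Since $Y\ge1$, we get $N_1^2\le\frac54Y$.

(iii) If $m>1/2$, take $\lambda=0$. Otherwise take $\lambda=(1-2m)/3$. Using $\eta\le5$ and $\lambda^2w/d\le5/3$, we find

$$3\Big(N^w_\lambda-\frac53Y\Big)\le(1-3\lambda r)^2-5m^2-5(1-r)^2.$$

Since $1-3\lambda r=2m+(1-2m)(1-r)$, the right side is nonpositive by the Cauchy–Schwarz inequality. □

We now lift the problem. For $\delta\in\mathbb R^p$ and a symmetric matrix $\Delta$, put

$$t=X\delta/\tau,\qquad T_i=\mathbf x_i^T\Delta\mathbf x_i/\tau^2,\qquad \Phi=T-at+s.$$

Consider the convex program

$$\min\ 1+ET+\frac{\|u-\Phi\|^2}{d}\quad\text{s.t.}\quad\Delta\succeq\delta\delta^T,\quad ET\le1,\quad-1\le s\le1+a^2. \tag{4.3}$$

A minimizer of $q$ has $\|t\|\le1$ and $s=\max\{-1,aEt-\|t\|^2\}\le|a|$. It is therefore feasible with $\Delta=\delta\delta^T$, and the value of (4.3) is at most $q_*$. At any feasible point, set

$$c=\langle u,\Phi\rangle/d,\qquad v=\|\Phi\|^2/d,\qquad m=ET.$$

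Then $c\le\sqrt v$, and the objective of (4.3) equals $Y(c,v,m)$.

**Algorithm 1** The relaxation and rounding method

**Initialization:** Choose $\epsilon>0$. Set $w=2$ if the data are centered or $a=0$. Otherwise set $w=6$.

**Step 1:** Find a feasible point $(\delta,\Delta,s)$ of (4.3) whose value is within $\epsilon/3$ of the minimum.

**Step 2:** Choose $\lambda\in[0,1]$ minimizing $N^w_\lambda(c,v,m)$. Factor $\lambda\Delta-\lambda^2\delta\delta^T=\sum_{l=1}^pg_lg_l^T$.

**Step 3:** For independent uniform signs $\chi_l$, let $\tilde\delta=\lambda\delta+\sum_l\chi_lg_l$ and $\tilde t=X\tilde\delta/\tau$. Fix the signs one at a time, without increasing the conditional expectation of $q(\tilde t,\lambda s)$.

**Step 4:** Return $\beta=\beta_{\rm OLS}+\tilde\delta$ and $\sigma^2=\tau^2(1+\lambda s)$.

The rounding multiplies the first and second moments by the same factor $\lambda$. This choice allows the cross terms caused by skewness to be absorbed into squares.

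**Lemma 4.2.** *In Step 3, $\mathbb E_\chi\,q(\tilde t,\lambda s)\le N_\lambda^w(c,v,m)$.*

*Proof.* Fix a row and omit its index. The variable $\tilde t-\lambda t$ is symmetric, with variance $S=\lambda T-\lambda^2t^2$ and fourth moment at most $3S^2$. Hence $\mathbb E_\chi\tilde t^2=\lambda T$. The variable $\tilde t^2-a\tilde t+\lambda s$ has mean $\lambda\Phi$, and its variance is at most

$$(2\lambda t-a)^2S+2S^2=\lambda a^2T+\lambda^2\big[2(T-at)^2-(at)^2-2(at-\lambda t^2)^2\big]. \tag{4.4}$$

Now average over the rows. Put $h=aEt$ and $k=\lambda Et^2$. Since $t^2\le T$, we have $0\le k\le m$. Also,

$$E(T-at)^2=\operatorname{Var}\Phi+(m-h)^2\le dv+(m-h)^2.$$

By Jensen's inequality, the average of (4.4) is at most $\lambda a^2m+\lambda^2(2dv+A)$, where

$$A=2(m-h)^2-h^2-2(h-k)^2=2m^2-2k^2-4h(m-k)-h^2.$$

If the data are centered or $a=0$, then $h=0$ and $A\le2m^2$. In general, $A\le2m^2+4(m-k)^2\le6m^2$. Consequently

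$$\mathbb E_\chi q\le1+\lambda m+\frac{\|u-\lambda\Phi\|^2+\lambda a^2m+\lambda^2(2dv+wm^2)}{d}=N^w_\lambda(c,v,m).\qquad\square$$

**Theorem 4.3.** *On rational data, Algorithm 1 can be implemented deterministically in time polynomial in the input length and $\log(1/\epsilon)$. Its output has the following guarantees.*

*(i) If the data are centered or $a=0$, the ratio is at most $R(\eta,d)+\epsilon$.*

*(ii) If $\eta\le5$ and $d\ge2/5$, the ratio is at most $5/3+\epsilon$.*

*Proof.* The coefficients of (4.3) are rational, because $\tau^2$ and $a/\tau=\mu_3/\tau^4$ are rational. Since $X$ has full column rank, the feasible set lies between two explicit balls whose radii have polynomial bit length. So the ellipsoid method [4] performs Step 1 in polynomial time.

In Step 2, $\lambda$ is rational and $\lambda\Delta-\lambda^2\delta\delta^T\succeq0$. A rational $LDL^T$ factorization gives the vectors $g_l$ up to scalar square roots. Computing these to polynomially many digits changes $q$ by at most $\epsilon/3$ for every choice of signs. As $q$ has degree four in the signs, the conditional expectations in Step 3 can be computed exactly in polynomial time. The output is feasible because $\lambda s\ge-1$.

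Let $C=R(\eta,d)$ in case (i) and $C=5/3$ in case (ii). By Lemmas 4.1 and 4.2, the output satisfies

$$q\le C(q_*+\epsilon/3)+\epsilon/3\le(C+\epsilon)q_*.\qquad\square$$

## 5 Lower Bound

In this section we show that Theorem 4.3 cannot be improved. The idea is that a single variable $\xi$ from (2.3) makes $\xi^2-a\xi$ constant given $j$. A sum of many small independent copies instead fluctuates like the rounding in Lemma 4.2. The reduction makes it NP-hard to tell which behavior the column space of $X$ allows.

An instance of Smooth Label Cover consists of a regular graph $(V,\mathcal E)$ and a map $\pi_{f,\alpha}:[K]\to[K']$ for each edge $f$ and each endpoint $\alpha$ of $f$. A labeling $\ell:V\to[K]$ satisfies $f=\{\alpha,\alpha'\}$ if $\pi_{f,\alpha}(\ell(\alpha))=\pi_{f,\alpha'}(\ell(\alpha'))$.

**Lemma 5.1.** *([5]; Theorem 2.1 in [2]) For all $\zeta,\gamma>0$ there are integers $K,K'$ depending on $\zeta,\gamma$, and $D$ depending only on $\zeta$, with the following property. It is NP-hard to distinguish instances in which some labeling satisfies all edges (YES) from instances in which every labeling satisfies less than a $\zeta$ fraction (NO), even under these conditions:*

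*(a) For every vertex $\alpha$ and labels $l\ne l'$, at most a $\gamma$ fraction of the edges $f$ at $\alpha$ have $\pi_{f,\alpha}(l)=\pi_{f,\alpha}(l')$.*

*(b) Every fiber of every map $\pi_{f,\alpha}$ has at most $D$ elements.*

*(c) For every $\theta>0$, any set of $\theta|V|$ vertices spans at least $\theta^2|\mathcal E|/2$ edges.*

Following [5], [2], let $\mathcal H$ be the space of all $z=(z_\alpha)_{\alpha\in V}$, with $z_\alpha\in\mathbb R^K$, such that

$$\sum_{l\in\pi_{f,\alpha}^{-1}(k)}z_{\alpha,l}=\sum_{l\in\pi_{f,\alpha'}^{-1}(k)}z_{\alpha',l}\qquad\text{for all }f=\{\alpha,\alpha'\}\in\mathcal E,\ k\in[K']. \tag{5.1}$$

The next lemma is the decoding argument of [2, Section 3.3]. We prove it in the form that we need.

**Lemma 5.2.** *For every $\theta\in(0,1)$, one can choose $\zeta,\gamma$ so that the following holds in every NO instance. For each $z\in\mathcal H$, the set*

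$$V_0=\{\alpha:\ |z_\alpha|_2\le1/\theta,\ |z_\alpha|_\infty\ge\theta\}$$

*has fewer than $\theta|V|$ elements.*

*Proof.* Take $\zeta=\theta^{10}/64$, $M=16D^2/\theta^4$ and $\gamma=\theta^2/(4M^2)$. Suppose that $|V_0|\ge\theta|V|$. For $\alpha\in V_0$, let

$$B_\alpha=\{l:|z_{\alpha,l}|\ge\theta/(4D)\},\qquad C_\alpha=\{l:|z_{\alpha,l}|\ge\theta/2\}.$$

Then $|B_\alpha|\le M$ and $1\le|C_\alpha|\le4/\theta^4$. Call an edge $f$ inside $V_0$ good if $\pi_{f,\alpha}$ is injective on $B_\alpha$ at both endpoints. By (a), injectivity fails for at most $\gamma M^2|\mathcal E|$ edges. By (c), at least $\theta^2|\mathcal E|/4$ edges are good.

Let $f=\{\alpha,\alpha'\}$ be good. Choose $l$ with $|z_{\alpha,l}|\ge\theta$, and put $k=\pi_{f,\alpha}(l)$. By (b), the left side of (5.1) has modulus at least $3\theta/4$. On the right side, the labels outside $B_{\alpha'}$ contribute at most $\theta/4$, and at most one label lies in $B_{\alpha'}$. Hence some label of $C_{\alpha'}$ is mapped to $k$.

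Label each $\alpha\in V_0$ independently and uniformly from $C_\alpha$. Each good edge is satisfied with probability at least $\theta^8/16$. So some labeling satisfies at least a $\zeta$ fraction of the edges, a contradiction. □

**Definition 5.3.** A *gadget* consists of finite uniform probability spaces $J,\Omega$ and functions $e:J\to\Lambda$ and $\xi:J\times\Omega\to\Lambda$. We require that $e$ have moments $0,1,a,\kappa$ and that each $\xi(j,\cdot)$ have mean zero. Let $T(j)$ be the variance of $\xi(j,\cdot)$. The parameters of the gadget are

$$c=\frac{\langle u,T\rangle}{d},\quad v=\frac{\operatorname{Var}T}{d},\quad m=ET,\quad P=1+m+\frac{\|u-\xi^2+a\xi+m\|^2}{d}.$$

For models with intercept we also need

$$N^{\rm int}(c,v,m)=\inf_{\lambda\ge0}\Big\{2-\lambda(2c-m)+\frac{a^2\lambda m}{d+4\lambda m}+\lambda^2\Big(3v+\frac{2m^2}{d}\Big)\Big\}. \tag{5.2}$$

Taking $\lambda=0$ shows that $N$ and $N^{\rm int}$ are at most $2$.

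**Theorem 5.4.** *Fix a gadget with $0<m\le1$, and fix $\epsilon>0$. Consider rational centered data whose standardized OLS residuals have the distribution of $e$. It is NP-hard to distinguish $q_*\le P$ from $q_*\ge N(c,v,m)-\epsilon$. For data with intercept, the same holds with $N^{\rm int}$ in place of $N$.*

*Proof.* Take an instance from Lemma 5.1 with the parameters of Lemma 5.2, for a constant $\theta$ chosen below. Index the rows by

$$(\alpha,j,\omega_1,\dots,\omega_K)\in V\times J\times\Omega^K.$$

For $z\in\mathcal H$, let $t_z$ have entries $\sum_lz_{\alpha,l}\,\xi(j,\omega_l)$. Let $\mathbf y$ have entries $\tau e(j)$. The columns of $X$ are the vectors $\tau t_z$, with $z$ running through a rational basis of $\mathcal H$. In the model with intercept, add a column of ones. These rational data can be computed in polynomial time, since $K$, $J$ and $\Omega$ are fixed.

The map $z\mapsto t_z$ is injective, because $\|t_z\|^2=m|V|^{-1}\sum_\alpha|z_\alpha|_2^2$. Every $t_z$ is orthogonal to all functions of $j$. Thus $X$ has full column rank, $\beta_{\rm OLS}=0$, and the standardized residuals are $e(j)$.

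Case 1: a YES instance. Let $z_\alpha$ be the unit vector of the label of $\alpha$ in a satisfying labeling. Then $z\in\mathcal H$, and $(e,t_z)$ has the distribution of $(e,\xi)$. Hence $q_*\le q(t_z,-m)=P$. In particular, instances with $\mathcal H=\{0\}$ are NO instances and may be discarded.

Case 2: a NO instance. Consider any feasible point $(t_z+b,s)$, where $b\in\mathbb R$, and $b=0$ in the centered model. Put $a'=a-2b$ and $s'=s+b^2-ab$. Then $q$ is the average over $\alpha$ of

$$F_\alpha=1+b^2+\lambda m+\frac1d\,E\big[(u-s'-t_z^2+a't_z)^2\mid\alpha\big],\qquad \lambda=|z_\alpha|_2^2.$$

Always $F_\alpha\ge1$, and $F_\alpha\ge2$ if $b^2+\lambda m\ge1$. Suppose that $b^2+\lambda m<1$ and $\alpha\notin V_0$. If $\theta^2\le m$, then $|z_\alpha|_2\le1/\theta$, so $|z_\alpha|_\infty<\theta$.

Let $k_3(j)$ and $k_4(j)$ be the third and fourth cumulants of $\xi(j,\cdot)$. Given $(\alpha,j)$, the variable $t_z^2-a't_z$ has mean $\lambda T$ and variance

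$$2\lambda^2T^2+a'^2\lambda T+k_4\sum_lz_{\alpha,l}^4-2a'k_3\sum_lz_{\alpha,l}^3.$$

Both sums have modulus at most $\theta/m$, and $|a'|\le|a|+2$. Moreover,

$$E(u-s'-\lambda T)^2\ge\operatorname{Var}(u-\lambda T)=d(1-2\lambda c+\lambda^2v),\qquad ET^2=dv+m^2.$$

Therefore, with a constant $C$ depending only on the gadget,

$$F_\alpha\ge2-\lambda(2c-m)+b^2+\frac{(a-2b)^2\lambda m}{d}+\lambda^2\Big(3v+\frac{2m^2}{d}\Big)-C\theta.$$

For $b=0$, the right side is $N^2_\lambda-C\theta\ge N-C\theta$. For general $b$, the two terms containing $b$ sum to at least $a^2\lambda m/(d+4\lambda m)$, so the right side is at least $N^{\rm int}-C\theta$.

These final bounds thus hold for every $\alpha\notin V_0$. By Lemma 5.2, $q\ge N-(C+1)\theta$ in the centered model, and $q\ge N^{\rm int}-(C+1)\theta$ with an intercept. Choose $\theta$ so that $\theta^2\le m$ and $(C+1)\theta\le\epsilon$. □

We can now prove the main result.

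**Theorem 5.5.** *Assume $\mathrm P\ne\mathrm{NP}$. In (i)–(iii), fix an admissible pair $(a,\kappa)$ and consider problem (2.1) on data with these residual moments.*

*(i) For centered data, the threshold is $R(\eta,d)$.*

*(ii) For data with intercept, the threshold is at least $5/3$, and it exceeds $5/3$ if $\eta>5$. If $a=0$, it equals $R(1,d)$.*

*(iii) Suppose $d\ge2/5$. For either class of data, the threshold equals $5/3$ if and only if $\eta\le5$.*

*(iv) If $(a,\kappa)$ is unrestricted, the threshold for either class is $2$, and the OLS point attains it.*

*Proof.* Fix $r>0$ and $0<m<1$. Form gadgets from Lemma 2.3 and the rational versions of $\xi[rZ+m]$. By (2.3), their first three parameters tend to $(r,r^2,m)$, and

$$P\to1+m+(1-r)^2=Y(r,r^2,m).$$

The functions $N$ and $N^{\rm int}$ are continuous at this point, because nearby the infimum may be restricted to a fixed bounded interval of $\lambda$.

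The objective can be evaluated exactly at the output of an algorithm. So Theorem 5.4 shows that the threshold is at least $N/Y$ for centered data, and at least $N^{\rm int}/Y$ with an intercept, both evaluated at $(r,r^2,m)$.

(i) Take the supremum over $r$ and $m$. Values $m\ge1$ do not matter, since they give $N/Y\le1$. The upper bound is Theorem 4.3(i).

(ii) If $a=0$, then $N^{\rm int}=N$ and the same argument applies. For general $a$, take $r=1$. The expression in (5.2) is at least $3$ for $\lambda\ge1$. For $\lambda\le1$, it differs from $N^2_\lambda$ by at most $4a^2m^2/d^2$. Hence (4.2) also holds with $N^{\rm int}$ in place of $N$, which gives both lower bounds.

(iii) Combine (i), (ii), Lemma 4.1(i) and Theorem 4.3(ii).

(iv) Take $a=0$ and let $d\to0$ in (4.1). The upper bound is Lemma 2.1. □

**Remark 5.6.** The first stage may also be taken to be SLS with identity weights. The lower bounds hold for that choice too. Indeed, rescale $\mathbf y$ in our instances so that $|\mathbf y|_\infty^2<1/2$, which does not change (2.2). Since $\mathbf y\perp X\beta$, the identity-weight objective divided by $n$ is at least

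$$E\mathbf y^2+\operatorname{Var}(\mathbf y^2)+(1-2|\mathbf y|_\infty^2)\|X\beta\|^2.$$

Its unique minimizer is therefore the OLS point, and the two first stages give the same weights.

## 6 Examples

### 6.1 Residuals with prescribed moments

The first three rows of Table 1 use the moments of the error distributions simulated in [11]. For each of them, the worst-case ratio $2$ of the AU method can be lowered to $5/3+\epsilon$, and not below $5/3$. This holds for centered data and with an intercept. The last two rows follow from (4.1) and concern centered data.

Table 1: Worst-case ratios for given residual moments, assuming $\mathrm P\ne\mathrm{NP}$.

| Moments | $a^2$ | $\kappa$ | $d$ | $\eta$ | AU method | Threshold |
|---|---|---|---|---|---|---|
| $N(0,1)$ | 0 | 3 | 2 | 1 | 2 | $5/3$ |
| $t(5)$ | 0 | 9 | 8 | 1 | 2 | $5/3$ |
| $(\chi^2(3)-3)/\sqrt6$ | $8/3$ | 7 | $10/3$ | $9/5$ | 2 | $5/3$ |
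| Nearly two-point | 0 | 1.001 | 0.001 | 1 | 2 | $>1.77$ |
| Strongly skewed | 100 | 102 | 1 | 101 | 2 | $>1.96$ |

### 6.2 Nearly normal residuals

Lemma 2.3 uses rare large residuals, but the problem is hard without them. Let $e$ be a sum of $k^2$ independent signs divided by $k$. Let $\xi=\pm0.3e^2$, with an independent uniform sign. This is a gadget with $a=0$, $\tau=1$ and $T=0.09e^4$.

As $k\to\infty$, the moments of $e$ tend to the normal moments. Hence $d\to2$ and $(c,v,m)\to(0.54,\,0.3888,\,0.27)$. It follows that

$$P\to1.5788,\qquad N=N^{\rm int}\to127/68>1.18\times1.5788.$$

By Theorem 5.4, for every sufficiently large fixed $k$ it is NP-hard to guarantee ratio $1.18$, even when the residuals have exactly this standardized binomial distribution.

## 7 Conclusions

For two-stage SLS, the AU method has the same worst-case ratio as its starting point. A semidefinite relaxation improves this ratio to $R(\eta,d)+\epsilon$ on centered data, and no polynomial-time method goes below $R(\eta,d)$ unless $\mathrm P=\mathrm{NP}$. With an intercept, we have found the exact threshold when $a=0$, and when $d\ge2/5$ and $\eta\le5$. Its exact value for the remaining moments is left open. The results concern fixed weights and worst-case data, so they do not conflict with the good behavior on random samples reported in [11], [6].
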